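\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Mb}{\mathcal{M}_b}
\newcommand{\Rb}{\mathcal{R}_b}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Deciding Finiteness and Reachability in Basis Reachability Graphs of Petri Nets With Acyclic Unobservable Subnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basis reachability graph (BRG) represents the state space of a Petri net by the markings reached when unobservable transitions fire only on demand. It is normally built for bounded nets, although it can be finite for unbounded ones. In this paper, we analyze the BRG of an arbitrary labeled Petri net whose unobservable subnet is acyclic. We prove that the BRG is infinite if and only if some reachable marking enables a repeatable sequence that increases a place and leaves unchanged an output place of each unobservable transition it uses. Deciding finiteness is EXPSPACE-complete. We also reduce reachability in the BRG to ordinary Petri net reachability, although firing on demand tests places for emptiness. As a consequence, recognizing basis markings and deciding whether all sufficiently long observations determine the basis marking are both Ackermann-complete. For a structurally bounded net with initial marking $M_0+nV$, the BRG has $\Theta(n^d)$ nodes for a computable integer $d$. If two unobservable self-loops are allowed, finiteness and recognition become undecidable.
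\end{abstract}

\section{Introduction}\label{sec:intro}
Basis markings are a standard tool for partially observed discrete event systems modeled by Petri nets. The idea is to fire an unobservable transition only when an observable one needs its tokens. The markings reached in this way are the nodes of the \emph{basis reachability graph} (BRG). If the unobservable subnet is acyclic, all other reachable markings are recovered from them by integer linear constraints.

Basis markings go back to the work of Giua et al. on marking estimation \cite{GSC}, and the BRG was developed for fault diagnosis by Cabasino et al. \cite{CGS,CGPS}. It has since been applied to opacity \cite{opacity}, marking reachability \cite{Ma} and nonblockingness \cite{Gu}. Lan et al. \cite{Lan} study detectability on the BRG of the \emph{verifier net}, a self-composition introduced in \cite{CGLS}. Their paper, which is our starting point, rests on two premises common in this literature. The net is assumed to be bounded so that the BRG is finite, and the BRG is expected to be much smaller than the reachability graph.

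Boundedness is more than the method needs. A plant with unobserved arrivals, modeled by unobservable source transitions, is unbounded but may have a finite BRG. The subset construction then yields an exact finite observer. This settles problems such as current-state opacity with a finite secret, which is undecidable for labeled Petri nets in general \cite{MY}. Ma et al. \cite{Ma} extend the BRG approach to unbounded nets and relate finiteness to boundedness in the absence of source transitions. Lefaucheux et al. \cite{LGS} handle unbounded nets by passing to a basis coverability graph. To our knowledge, three questions about the BRG itself have had no general answer. When is it finite? When it is infinite, can one tell which markings it contains? When it is finite, how does its size depend on the number of tokens?

The obstacle is that firing on demand is not monotone. An unobservable transition belongs to a minimal explanation only if one of its output places is short of tokens. A path of the BRG can therefore perform arbitrarily many emptiness tests on several unbounded places, which is what usually makes a counter system undecidable.

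In this paper, we answer the three questions for nets with an acyclic unobservable subnet.
\begin{enumerate}
\item The BRG is infinite if and only if the net has a \emph{strict tight pump} (Theorem~\ref{thm:finite}). This is the unboundedness criterion of Karp and Miller \cite{KM} with one more requirement: every unobservable transition used has an output place on which the total effect is zero. The criterion gives a construction of the BRG that always terminates, and finiteness is EXPSPACE-complete.
\item Reachability in the BRG, finite or not, reduces to Petri net reachability (Theorem~\ref{thm:section}). With $h$ unobservable transitions, it suffices to perform the emptiness tests at fewer than $2^h$ steps of a path, whatever its length. Applied to the verifier net, this decides whether all sufficiently long observations determine the basis marking. Both problems are Ackermann-complete.
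\item If the net is structurally bounded and the initial marking is $M_0+nV$, the BRG has $\Theta(n^d)$ nodes, where $d$ is a computable integer (Theorem~\ref{thm:growth}). Thus the order of the saving over the reachability graph can be computed.
\end{enumerate}
Acyclicity cannot be dropped: two unobservable self-loops make finiteness and reachability undecidable (Proposition~\ref{prop:cyclic}).

The closest earlier work is \cite{Ma,LGS}. We also borrow three tools: 1) the postponement of unobservable firings, which underlies the completeness of basis markings in \cite{CGS,Ma}; 2) complexity bounds for path formulas \cite{AH} and for reachability \cite{LS19,CO,Ler21}; 3) the ordering and amalgamation of runs \cite{Jancar,Ler11,LS15} and the resulting geometry of reachability sets \cite{GRE}. What is new is an estimate of the number of postponed firings, from which all three results are derived.

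Section~\ref{sec:pre} collects the background. Section~\ref{sec:backlog} develops the estimate and the certificates based on it. Section~\ref{sec:ver} proves the main results and their complexity bounds, and Section~\ref{sec:con} concludes with open questions.

\section{Preliminaries and Background}\label{sec:pre}
This section fixes the notation and states the known results that we use. See \cite{Murata,CGPS} for more on Petri nets and basis markings.

\subsection{Petri Nets}
Let $N=(P,T,Pre,Post)$ be a Petri net with incidence matrix $C=Post-Pre$, and let $W\geq1$ be an integer bounding its arc weights. The sets of input and output places of a transition $t$ are ${}^\bullet t$ and $t^\bullet$. In examples, $t:A\to B$ means $Pre(\cdot,t)=A$ and $Post(\cdot,t)=B$. A sequence $\sigma\in T^*$ has firing vector $\pi(\sigma)$ and \emph{effect} $\Delta(\sigma)=C\pi(\sigma)$. We write $M[\sigma\rangle M'$ if $\sigma$ is enabled at $M$ and leads to $M'$, and $R(N,M_0)$ for the reachability set. The net is \emph{structurally bounded} if $R(N,M_0)$ is finite for every $M_0$. Equivalently, $\lambda^TC\leq0$ for some vector $\lambda$ with positive entries \cite{Murata}.

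A \emph{labeled Petri net} (LPN) is a tuple $G=(N,M_0,E,\ell)$ with $\ell:T\to E\cup\{\varepsilon\}$. The transitions labeled $\varepsilon$ are \emph{unobservable} and form the set $T_u$, and $T_o=T\setminus T_u$. We put $h=|T_u|$ and write $C_u$ and $\pi_u$ for the restrictions of $C$ and $\pi$ to $T_u$. Vectors indexed by $T_u$ are extended by zeros when needed. For a place $p$, let
$$U(p)=\{v\in T_u\mid Pre(p,v)>0\}.$$

\textbf{Assumption}: Except in Section~\ref{sub:cyclic}, the $T_u$-induced subnet is acyclic. Neither boundedness nor deadlock-freeness is assumed unless stated.

Fix a linear order $\prec$ on $T_u$ such that $u\prec v$ whenever $p\in u^\bullet$ and $v\in U(p)$. For $u\in T_u$ and $p\in u^\bullet$ we have $C(p,u)=Post(p,u)\geq1$, and for every $z\in\Q_{\geq0}^{T_u}$,
\begin{equation}\label{eq:row}
(C_uz)(p)\geq Post(p,u)\,z(u)-W\sum_{v\in U(p)}z(v).
\end{equation}

\begin{proposition}[\cite{Murata}]\label{prop:state}
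Let $M\in\N^P$ and $y\in\N^{T_u}$. If $M+C_uy\geq0$, then some sequence with firing vector $y$ is enabled at $M$.
\end{proposition}

\subsection{Basis Markings}
\begin{definition}[\cite{CGS,Ma}]\label{def:brg}
For a marking $M$ and $t\in T_o$, let $Y(M,t)$ be the set of firing vectors of the sequences $\sigma\in T_u^*$ such that $\sigma t$ is enabled at $M$. Its minimal elements, the \emph{minimal $e$-vectors}, form the set $Y_{min}(M,t)$. Each $y\in Y_{min}(M,t)$ gives an edge
$$M\xrightarrow{(t,y)}M+C_uy+C(\cdot,t).$$
The \emph{BRG} is the part of this graph reachable from $M_0$. Its nodes are the \emph{basis markings}, and their set is denoted by $\Mb(M_0)$. \hfill$\diamond$
\end{definition}

By Proposition~\ref{prop:state},
$$Y(M,t)=\{y\in\N^{T_u}\mid M+C_uy\geq Pre(\cdot,t)\},$$
so $Y_{min}(M,t)$, which is finite by Dickson's lemma, is computable. Let $\B(w)$ be the set of nodes reached from $M_0$ by paths whose observable transitions spell $w\in E^*$. The markings consistent with $w$ are exactly the vectors $M+C_uy\geq0$ with $M\in\B(w)$ and $y\in\N^{T_u}$ \cite{CGPS}. The BRG depends on $\ell$ only through $T_u$, so our results also apply to the explicit/implicit partitions of \cite{Ma}.

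\begin{example}\label{ex:nets}
In the following three unbounded nets, $u$ is the only unobservable transition.

The net $G_1$ has $u:0\to2p$, $t:p\to0$ and $M_0=0$. Its basis markings are $0$ and $p$. The BRG is finite, although it has an edge from a marking to a strictly larger one.

The net $G_2$ has $u:0\to p_1+p_2$, $t_1:p_1\to0$, $t_2:p_2\to0$ and $M_0=0$. Repeating $t_1$ gives the basis markings $kp_2$ for all $k\in\N$.

The net $G_3$ has the same $u$, together with $t_1:p_1+c_1\to c_2$, $t_2:p_2+c_2\to c_1$ and $M_0=c_1$. Its basis markings are $c_1$ and $c_2+p_2$. \hfill$\diamond$
\end{example}

\subsection{Sections of Reachability Sets}
Take a Petri net system with $s$ distinguished places and prescribe a marking of the other places. A run from the initial marking is \emph{accepting} if its last marking agrees with the prescribed one, and its \emph{output} is the final content of the distinguished places. The set $X\subseteq\N^s$ of outputs of accepting runs is called a \emph{section}.

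Equivalently, $X$ is the set of outputs of a \emph{counter program}. Such a program has a finite nondeterministic control, and counters over $\N$ to which constants are added or from which they are subtracted. It accepts in a final control state if all its non-output counters are zero. Sections are effectively closed under images by Presburger-definable relations, and hence under projection and intersection with Presburger sets. Their emptiness problem amounts to Petri net reachability, which is Ackermann-complete \cite{LS19,CO,Ler21}.

The next two lemmas are known in substance. The first is folklore, and for the second see \cite{Ler11,GRE}. We include short proofs of the forms we need.

\begin{lemma}\label{lem:tests}
A counter program that also performs zero tests, at most $K$ in each run, can be converted into a counter program without tests that has the same outputs. The conversion is polynomial in $K$ and in the size of the program.
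\end{lemma}
\begin{IEEEproof}
Keep $K$ spare copies of each counter, update them along with it, and count the tests in the control. Suppose that the $j$-th test concerns the counter $x$. Replace it by arbitrary decrements of the $j$-th copies of the counters other than $x$, and never touch any $j$-th copy again. Copies still in use may be emptied at the end. Acceptance requires all copies to be zero, which can be achieved exactly when all the tests were correct.
\end{IEEEproof}

The \emph{dimension} $\dim X$ of a nonempty set $X\subseteq\N^s$ is the least $\delta$ such that finitely many affine subspaces of $\Q^s$ of dimension at most $\delta$ cover $X$.

\begin{lemma}\label{lem:dim}
Let $X$ be a nonempty section. Then $\delta=\dim X$ is computable, and $X$ contains a set $x+\N v_1+\dots+\N v_\delta$ with linearly independent $v_1,\dots,v_\delta\in\N^s$.
\end{lemma}
\begin{IEEEproof}
Write $f(\rho)$ for the last marking of a run $\rho$. The runs from the initial marking carry a decidable well-quasi-order $\unlhd$ with two properties \cite[Sec.~5.1 and proof of Prop.~5.1]{LS15}. First, $\rho\unlhd\rho'$ implies $f(\rho)\leq f(\rho')$. Second, if $\rho\unlhd\rho_1$ and $\rho\unlhd\rho_2$, there is a run $\rho_3$ with $\rho\unlhd\rho_3$ and $f(\rho_3)=f(\rho_1)+f(\rho_2)-f(\rho)$.

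For an accepting run $\rho$ with output $x_\rho$, the set
$$\Pi_\rho=\{x_{\rho'}-x_\rho\mid \rho\unlhd\rho',\ \rho'\text{ accepting}\}\subseteq\N^s$$
therefore contains $0$ and is closed under addition. All the sets $x_\rho+\Pi_\rho$ lie in $X$, and finitely many of them cover $X$ because $\unlhd$ is a well-quasi-order. Let $\delta'$ be the largest rank of a set $\Pi_\rho$. Then $\dim X\leq\delta'$, and $X$ contains a set of the stated form with $\delta'$ independent vectors. Finitely many proper affine subspaces do not cover $\N^{\delta'}$, so $\dim X=\delta'$.

The statement $\dim X\geq j$ is semidecided by searching for an accepting run $\rho$ and $j$ independent elements of $\Pi_\rho$. The statement $\dim X\leq j$ is semidecided by enumerating the finite unions $A$ of affine subspaces of dimension at most $j$ and testing the section $X\setminus A$ for emptiness. Hence $\dim X$ is computable.
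\end{IEEEproof}

\section{Analysis by Backlog Vectors}\label{sec:backlog}
In this section, we compare an arbitrary evolution of the net with a path of the BRG that has the same observable transitions. The two differ by a vector of postponed firings. We give conditions under which this vector is bounded and conditions under which it is zero.

\subsection{Schedules and Backlogs}
\begin{definition}
A \emph{schedule} from $M_0$ is a finite or infinite sequence of \emph{steps} $(t_i,y_i)\in T_o\times\N^{T_u}$, $i\geq1$, such that the vectors defined by
\begin{align*}
\hat M_i&=M_{i-1}+C_uy_i-Pre(\cdot,t_i),\\
M_i&=\hat M_i+Post(\cdot,t_i)
\end{align*}
are nonnegative. It is a \emph{basis schedule} if $y_i\in Y_{min}(M_{i-1},t_i)$ for all $i$. A \emph{witness} for $u\in T_u$ at step $i$ is a place $p\in u^\bullet$ with $\hat M_i(p)<Post(p,u)$. \hfill$\diamond$
\end{definition}

The basis schedules are the paths of the BRG from $M_0$. By Proposition~\ref{prop:state}, every schedule can be expanded into a firing sequence.

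\begin{lemma}\label{lem:witness}
In a basis schedule, every $u$ with $y_i(u)>0$ has a witness at step $i$.
\end{lemma}
\begin{IEEEproof}
Otherwise $\hat M_i-C(\cdot,u)\geq0$. Decreasing $y_i(u)$ by one then gives a smaller element of $Y(M_{i-1},t_i)$.
\end{IEEEproof}

\begin{lemma}\label{lem:postpone}
For every schedule $(t_i,y_i)$ from $M_0$ there is a basis schedule $(t_i,y_i')$ from $M_0$ such that the \emph{backlogs} $z_i=\sum_{j\leq i}(y_j-y'_j)$ are nonnegative. Its markings are $M_i'=M_i-C_uz_i$, and for all $i\geq1$, $u\in T_u$ and $p\in u^\bullet$,
\begin{align}
z_i(u)&\leq z_{i-1}(u)+y_i(u),\label{eq:carry}\\
Post(p,u)\,z_i(u)&\leq\hat M_i(p)+W\sum_{v\in U(p)}z_i(v).\label{eq:cap}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $z_0=0$. Suppose that $z_{i-1}\geq0$ and $M'_{i-1}=M_{i-1}-C_uz_{i-1}$. Then $z_{i-1}+y_i\in Y(M'_{i-1},t_i)$. Choose a minimal $e$-vector $y_i'\leq z_{i-1}+y_i$. This gives $z_i\geq0$, inequality \eqref{eq:carry} and $M_i'=M_i-C_uz_i$. Moreover $\hat M_i-C_uz_i=\hat M_i'\geq0$, so \eqref{eq:cap} follows from \eqref{eq:row}.
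\end{IEEEproof}

Informally, the backlog of $u$ grows only when $u$ fires. It is limited by the content of any one output place of $u$ and by the backlogs further downstream. Acyclicity turns this into a bound that does not depend on the length of the schedule.

\begin{lemma}\label{lem:bound}
Let $c\geq0$ and let $a_0,a_1,\ldots$ be a finite or infinite sequence in $\Q_{\geq0}^{T_u}$. Suppose that for all $i$ and $u$, either
$$a_i(u)\leq c+W\sum_{v\succ u}a_i(v),$$
or $i\geq1$ and $a_i(u)\leq a_{i-1}(u)$. Then $a_i(u)\leq c(W+1)^h$ for all $i$ and $u$.
\end{lemma}
\begin{IEEEproof}
We show by induction on $j$ that $a_i(u)\leq c(W+1)^j$ for all $i$ when exactly $j$ transitions follow $u$ in the order $\prec$. The first alternative gives
$$a_i(u)\leq c+Wc\sum_{l=0}^{j-1}(W+1)^l=c(W+1)^j,$$
and the second carries this bound from $i-1$ to $i$.
\end{IEEEproof}

\subsection{Construction of Certificates}
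A schedule may contain many nonminimal steps and still end with zero backlog. This can be certified by looking for witnesses at only a few steps.

\begin{definition}\label{def:cert}
A \emph{certificate} of a schedule with $k$ steps consists of sets $S_0,\dots,S_k\subseteq T_u$ with $S_k=T_u$, and sets $A_i\subseteq S_i$ for $1\leq i\leq k$, such that for these $i$:
\begin{enumerate}
\item every $u\in S_i\setminus A_i$ satisfies $y_i(u)=0$ and $u\in S_{i-1}$;
\item every $u\in A_i$ has a witness $p$ at step $i$ with $U(p)\subseteq S_i$.
\end{enumerate}
Step $i$ is a \emph{test step} if $A_i\neq\emptyset$. \hfill$\diamond$
\end{definition}

\begin{lemma}\label{lem:sound}
If a finite schedule from $M_0$ has a certificate, then some basis schedule from $M_0$ has the same sequence of observable transitions and the same last marking.
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:postpone}. We prove that $z_i(u)=0$ for all $u\in S_i$, by induction on $i$ and, for fixed $i$, by descending induction along $\prec$. The case $i=0$ is clear. If $u\in S_i\setminus A_i$, then $z_i(u)\leq z_{i-1}(u)=0$ by \eqref{eq:carry}. If $u\in A_i$, take its witness $p$ with $U(p)\subseteq S_i$. The members of $U(p)$ follow $u$, so their backlogs vanish, and \eqref{eq:cap} gives
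$$Post(p,u)\,z_i(u)\leq\hat M_i(p)<Post(p,u).$$
As $z_i(u)$ is an integer, it is zero. Finally, $S_k=T_u$ gives $z_k=0$ and $M_k'=M_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:complete}
Every finite basis schedule has a certificate with fewer than $2^h$ test steps.
\end{lemma}
\begin{IEEEproof}
We work backwards with auxiliary sets $O_i$, starting from $O_k=T_u$. Let $i\geq1$. By Lemma~\ref{lem:witness}, fix a witness $p_u$ at step $i$ for each $u$ with $y_i(u)>0$. Let $S_i$ be the least superset of $O_i$ that contains $U(p_u)$ whenever it contains a transition $u$ with $y_i(u)>0$. Put
$$A_i=\{u\in S_i\mid y_i(u)>0\},\qquad O_{i-1}=S_i\setminus A_i.$$
With $S_0=O_0$, these sets form a certificate.

Read a subset of $T_u$ as an $h$-bit integer whose most significant bit is the $\prec$-least transition. If $A_i=\emptyset$, then $O_{i-1}=S_i=O_i$. Otherwise let $u$ be the least element of $A_i$. Every element of $S_i\setminus O_i$ follows some element of $A_i$, and hence follows $u$. Therefore $u\in O_i\setminus O_{i-1}$, and $O_i$ and $O_{i-1}$ agree on the transitions that precede $u$. So $O_{i-1}<O_i$ as integers. This happens at most $2^h-1$ times.
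\end{IEEEproof}

\begin{example}
In $G_1$, take the schedule with five steps in which $u$ fires $2,0,0,0,1$ times. Its first step is not minimal. In the corresponding basis schedule $u$ fires $1,0,1,0,1$ times, and the backlogs are $1,1,0,0,0$. The choice $S_5=A_5=\{u\}$, with all other sets empty, is a certificate with one test step. \hfill$\diamond$
\end{example}

\section{Verification of Properties of the BRG}\label{sec:ver}
We now use backlogs to decide finiteness and reachability, to count basis markings, and to analyze the verifier net.

\subsection{Finiteness}\label{sub:finite}
\begin{definition}
A \emph{pump} of $G$ is a sequence $\sigma\in T^*$ that is enabled at some reachable marking and satisfies $\Delta(\sigma)\geq0$. It is \emph{strict} if $\Delta(\sigma)\neq0$. It is \emph{tight} if every unobservable transition occurring in $\sigma$ has an output place $p$ with $\Delta(\sigma)(p)=0$. \hfill$\diamond$
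\end{definition}

A net is unbounded if and only if it has a strict pump \cite{KM}. The counterpart for the BRG does not follow from Dickson's lemma alone, because the witnesses of a transition may change along a path and may be refilled later. We prepare its proof with three lemmas.

\begin{lemma}\label{lem:tighten}
For every pump $\sigma$ there are an integer $q\geq1$, a vector $z\in\N^{T_u}$ and a tight pump with firing vector $q\pi(\sigma)-z$.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=\Delta(\sigma)$. Call $u\in T_u$ \emph{settled} if it does not occur in $\sigma$ or has an output place on which $\Delta$ vanishes. If $\sigma$ is not tight, let $u$ be the $\prec$-largest unsettled transition, so that $\Delta\geq1$ on $u^\bullet$. Choose positive integers $j,q$ with
$$\frac jq=\min\Big(\{\pi(\sigma)(u)\}\cup\Big\{\frac{\Delta(p)}{Post(p,u)}\ \Big|\ p\in u^\bullet\Big\}\Big),$$
and obtain $\sigma'$ from $\sigma^q$ by deleting $j$ occurrences of $u$. The effect $q\Delta-jC(\cdot,u)$ of $\sigma'$ is nonnegative, and $u$ is settled in $\sigma'$.

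Let $\sigma$, and hence $\sigma^q$, be enabled at the reachable marking $M$. The deletions lower the intermediate markings only on $u^\bullet$, and by at most $jW$. So $\sigma'$ is enabled at the reachable marking $M+jW\Delta$, and it is a pump.

Let $v\succ u$ occur in $\sigma'$. It has an output place $p$ with $\Delta(p)=0$. We have $p\notin u^\bullet$ because $\Delta\geq1$ on $u^\bullet$, and $p\notin{}^\bullet u$ because $v\succ u$. Thus $v$ is still settled in $\sigma'$. After at most $h$ such operations the pump is tight, and its firing vector has the stated form.
\end{IEEEproof}

Next we separate the places that unobservable transitions can fill on their own. Let $F\subseteq P$ be the least set such that ${}^\bullet u\subseteq F$ implies $u^\bullet\subseteq F$ for all $u\in T_u$. Let $T_F=\{u\in T_u\mid{}^\bullet u\subseteq F\}$. Let $H$ be the reachability graph of the net system obtained from $\langle N,M_0\rangle$ by deleting the places of $F$. Its edges are labeled by transitions of $T$.

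\begin{lemma}\label{lem:free}
The following statements hold.
\begin{enumerate}
\item There is $g\in\N^{T_u}$ such that $C_ug\geq1$ on $F$ and $C_ug=0$ outside $F$.
\item If $z\in\Q_{\geq0}^{T_u}$ and $C_uz\geq0$, then $C_uz=0$ outside $F$.
\item The label of any finite walk of $H$ is enabled at some reachable marking of $G$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Put $g=0$ outside $T_F$. On $T_F$, choose $g(u)>W\sum_{v\succ u}g(v)$ in descending order. Every place of $F$ is an output of a transition of $T_F$, so \eqref{eq:row} applies to it. Transitions of $T_F$ touch no place outside $F$.

2) It suffices to show that $z$ is supported on $T_F$. Otherwise let $u\notin T_F$ be $\prec$-least with $z(u)>0$, and take $p\in{}^\bullet u\setminus F$. Since $(C_uz)(p)\geq0$, some $v$ with $z(v)>0$ has $p\in v^\bullet$. Then $v\prec u$, so $v\in T_F$ and $p\in F$, a contradiction.

3) By Proposition~\ref{prop:state}, a sequence with firing vector $g$ is enabled at every marking. Extend the walk backwards to the initial node of $H$. After firing $g$ sufficiently many times at $M_0$, no place of $F$ blocks the extended walk.
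\end{IEEEproof}

\begin{lemma}\label{lem:absorb}
Suppose that $G$ has no strict tight pump.
\begin{enumerate}
\item The graph $H$ is finite.
\item Let $\gamma$ label a closed walk of $H$, and let $z\in\Q_{\geq0}^{T_u}$ satisfy $C_uz\geq0$ and $\Delta(\gamma)+C_uz\geq0$. Then some $z'\in\Q_{\geq0}^{T_u}$ satisfies
$$C_uz'=\Delta(\gamma)+C_uz,\qquad z'\leq z+\pi_u(\gamma).$$
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The tight pump given by Lemma~\ref{lem:tighten} has effect zero. Dividing by $q$, we obtain for every pump $\sigma$ a rational vector $\zeta$ with
\begin{equation}\label{eq:silent}
\Delta(\sigma)=C_u\zeta,\qquad0\leq\zeta\leq\pi_u(\sigma).
\end{equation}

1) By \eqref{eq:silent} and Lemma~\ref{lem:free}, every pump has effect zero outside $F$. If $H$ were infinite, the criterion of \cite{KM} would give a walk of $H$ whose effect outside $F$ is nonnegative and nonzero. Its label, followed by sufficiently many firings of $g$, would be a pump by Lemma~\ref{lem:free}. This is a contradiction.

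2) Choose an integer $k\geq1$ with $kz$ integral. By Proposition~\ref{prop:state}, some sequence $\tau$ with firing vector $kz$ is enabled at the zero marking, and hence at every marking. By Lemma~\ref{lem:free}, $\gamma^k$ is enabled at a reachable marking. So $\gamma^k\tau$ is a pump. Apply \eqref{eq:silent} to it and take $z'=\zeta/k$.
\end{IEEEproof}

Informally, without a strict tight pump, whatever a cycle leaves behind can be accounted for as unobservable firings made in advance. Lemma~\ref{lem:bound} will show that a basis schedule cannot accumulate many of these.

\begin{theorem}\label{thm:finite}
Let $G$ be an LPN whose $T_u$-induced subnet is acyclic. The following statements are equivalent.
\begin{enumerate}
\item The BRG of $G$ is infinite.
\item $G$ has a strict tight pump.
\item The BRG has a path from a node $M$ to a node $M'\gneqq M$ such that every unobservable transition used on the path has an output place $p$ with $M(p)=M'(p)$.
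\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(3 implies 2) Expand the path into a firing sequence. It is a strict tight pump.

(2 implies 1 and 3) Let $\sigma$ be a strict tight pump, with $\sigma_0\sigma$ enabled at $M_0$. The sequence $\sigma$ contains an observable transition. Otherwise, by \eqref{eq:row}, its effect would be positive on every output place of its $\prec$-largest transition, contrary to tightness. After extending $\sigma_0$ and rotating $\sigma$, we may assume that both end with an observable transition.

Cut $\sigma_0\sigma\sigma\cdots$ after each observable transition, and apply Lemma~\ref{lem:postpone} to the resulting schedule. If $u$ does not occur in $\sigma$, then $z_i(u)\leq|\sigma_0|$ for all $i$. If it does, it has an output place $p$ with $\Delta(\sigma)(p)=0$, so $\hat M_i(p)$ is bounded and \eqref{eq:cap} gives the first alternative of Lemma~\ref{lem:bound}. Hence the backlogs are bounded. The markings $M_i$ are unbounded, and so are the basis markings $M_i'=M_i-C_uz_i$. This proves 1).

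Among the indices at which a copy of $\sigma$ ends, choose $i<j$ with $z_i=z_j$. Let $k\geq1$ be the number of copies between them. Then $M'_j-M'_i=k\Delta(\sigma)$ and $\sum_{i<l\leq j}y'_l=k\pi_u(\sigma)$. This proves 3).

(1 implies 2) Assume that $G$ has no strict tight pump. We show that the basis markings are bounded. By Lemma~\ref{lem:absorb}, $H$ has a finite number $\eta$ of nodes. With $g$ as in Lemma~\ref{lem:free}, put
$$b=(\|M_0\|_\infty+\eta W)\,g.$$

Take any finite basis schedule and expand it into a firing sequence, which traces a walk in $H$. While reading this sequence, maintain a simple path $\rho$ of $H$ from the initial node to the current node. Initially $\rho$ is empty. Append each new edge to $\rho$, and if the edge closes a cycle, erase the cycle. With $M$ the current marking of $G$, define
\begin{equation}\label{eq:X}
X=M-M_0-\Delta(\rho)+C_ub.
\end{equation}
Outside $F$ we have $X=0$, since $\rho$ ends at the current node. On $F$ we have $X\geq M$, since $\rho$ has fewer than $\eta$ edges. Thus $X\geq0$ at all times.

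We also maintain a vector $z\in\Q_{\geq0}^{T_u}$ with $C_uz=X$, starting from $z=b$. If an edge is appended and no cycle is erased, then $X$ does not change and we keep $z$. If a cycle $\gamma$ is erased, then $X$ changes by $\Delta(\gamma)$. As $X$ is nonnegative before and after, we can replace $z$ by the vector $z'$ of Lemma~\ref{lem:absorb}. Put
$$a=z+\pi_u(\rho).$$
In both cases, reading a transition $t$ increases $a$ by at most $\pi_u(t)$. Indeed, erasing $\gamma$ decreases $\pi_u(\rho)$ by $\pi_u(\gamma)$ and increases $z$ by at most that vector.

Let $X_i,z_i,a_i$ be the values at the end of step $i$ of the schedule. Then $a_0=b$ and $a_i\leq a_{i-1}+y_i$. If $y_i(u)=0$, this gives $a_i(u)\leq a_{i-1}(u)$. If $y_i(u)>0$, let $p$ be a witness for $u$ at step $i$. Then $M_i(p)<2W$, so
$$(C_uz_i)(p)=X_i(p)\leq c_1:=2W+\eta W+\|C_ub\|_\infty.$$
By \eqref{eq:row} and $z_i\leq a_i$,
$$a_i(u)\leq\eta+z_i(u)\leq\eta+c_1+W\sum_{v\succ u}a_i(v).$$
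Lemma~\ref{lem:bound} applies with $c=\max(\|b\|_\infty,\eta+c_1)$, which does not depend on the schedule. So the vectors $z_i$ are bounded uniformly over all basis schedules. By \eqref{eq:X}, so are the markings $M_i$, and the BRG is finite.
\end{IEEEproof}

If there is no unobservable source transition, then $F=\emptyset$ and $H$ is the reachability graph. In that case Lemma~\ref{lem:absorb} and Theorem~\ref{thm:finite} recover the equivalence between finiteness of the BRG and boundedness.

Statement 3) can be checked while the BRG is being built, as in Algorithm~\ref{alg:brg}. The BRG is finitely branching, so each of its finite paths appears after finitely many rounds. By Theorem~\ref{thm:finite}, the algorithm always terminates with the correct answer.

\begin{algorithm}
\caption{Construction of the BRG with a finiteness test}\label{alg:brg}
\begin{algorithmic}[1]
\Require An LPN $G$ whose $T_u$-induced subnet is acyclic.
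\Ensure The BRG of $G$, or the answer ``infinite''.
\State Start with the single unexpanded node $M_0$.
\While{some node is unexpanded}
 \State Expand the oldest such node by Definition~\ref{def:brg}.
 \ForAll{pairs of constructed nodes $M\lneqq M'$}
  \State $Z:=\{p\in P\mid M(p)=M'(p)\}$.
  \State Select the constructed edges $(t,y)$ such that $y(u)>0$ implies $u^\bullet\cap Z\neq\emptyset$.
  \If{selected edges lead from $M$ to $M'$}
   \State \Return ``infinite''.
  \EndIf
 \EndFor
\EndWhile
\State \Return the constructed graph.
\end{algorithmic}
\end{algorithm}

Every sequence is enabled at a sufficiently large marking, so the theorem also has a structural form.

\begin{corollary}\label{cor:struct}
Let the $T_u$-induced subnet of $N$ be acyclic. The BRG is finite for every initial marking if and only if there is no $x\in\N^T$ with $Cx\gneqq0$ such that each $u\in T_u$ with $x(u)>0$ has an output place $p$ with $(Cx)(p)=0$.
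\end{corollary}

\begin{example}
Return to Example~\ref{ex:nets}. In $G_1$, a strict pump contains $u$ and increases its only output place, so it is not tight. In $G_2$, the sequence $ut_1$ is a strict tight pump. In $G_3$, a pump fires $t_1$ and $t_2$ equally often, so it has the same effect on $p_1$ and $p_2$. If it is strict, it contains $u$ and increases both places, so it is not tight. Thus only $G_2$ has an infinite BRG. \hfill$\diamond$
\end{example}

\subsection{Reachability of basis markings}
Let $\Rb$ be the set of triples $(M,k,M')$ such that some basis schedule with $k$ steps leads from $M$ to $M'$.

\begin{theorem}\label{thm:section}
Let $G$ be an LPN whose $T_u$-induced subnet is acyclic. Then $\Rb$ is a section, defined by a Petri net that can be constructed in exponential time. In particular, it is decidable whether $\Mb(M_0)$ contains a given marking, or meets a given Presburger set.
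\end{theorem}
\begin{IEEEproof}
We describe a counter program with zero tests. It guesses $M$ and stores it twice, once as an output and once in working counters. It guesses $S_0\subseteq T_u$ and keeps the latest set $S_i$ in its control. Round $i$ consists of the following operations.
\begin{enumerate}
\item Guess $A_i\subseteq S_i\subseteq T_u$ with $S_i\setminus A_i\subseteq S_{i-1}$.
\item Fire, on the working counters, any finite sequence of unobservable transitions that are not in $S_i\setminus A_i$.
\item Choose $t\in T_o$ and subtract $Pre(\cdot,t)$.
\item For each $u\in A_i$, choose $p\in u^\bullet$ with $U(p)\subseteq S_i$ and an integer $0\leq j<Post(p,u)$. Subtract $j$ from $p$, test $p$ for zero, and add $j$ back.
\item Add $Post(\cdot,t)$ and increment the output counter $k$.
\end{enumerate}
The control allows fewer than $2^h$ rounds with $A_i\neq\emptyset$. Before or after any round, the program may stop if the stored set is $T_u$. The working counters then give the output $M'$.

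By Proposition~\ref{prop:state}, the accepting runs describe exactly the schedules that have a certificate with fewer than $2^h$ test steps. By Lemma~\ref{lem:sound} every output belongs to $\Rb$, and by Lemma~\ref{lem:complete} every element of $\Rb$ is an output. The program has exponential size and performs at most $h2^h$ zero tests. Lemma~\ref{lem:tests} removes them.
\end{IEEEproof}

The constructed net does not follow the BRG edge by edge. It may pass through markings that are not basis markings, and only its last marking is guaranteed to be one.

\subsection{Number of basis markings}
The efficiency of the BRG is usually illustrated by fixing a net and increasing the number of tokens in some places. The next theorem describes the outcome of such an experiment.

\begin{theorem}\label{thm:growth}
Let $N$ be a structurally bounded net whose $T_u$-induced subnet is acyclic, and let $M_0,V\in\N^P$. There is an integer $d\geq0$, computable from these data, such that
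$$|\Mb(M_0+nV)|=\Theta(n^d)\quad\text{as }n\to\infty.$$
\end{theorem}
\begin{IEEEproof}
Write $\beta(n)=|\Mb(M_0+nV)|$. By Theorem~\ref{thm:section},
$$X=\{(n,M)\mid M\in\Mb(M_0+nV)\}$$
is effectively a section. It is infinite, so $d=\dim X-1$ is nonnegative, and $d$ is computable by Lemma~\ref{lem:dim}.

(Upper bound) Take a positive $\lambda$ with $\lambda^TC\leq0$. For $(n,M)\in X$ we have $\lambda^TM\leq\lambda^T(M_0+nV)$, so the entries of $M$ are $O(n)$. Cover $X$ by finitely many affine subspaces of dimension at most $d+1$. Those on which the first coordinate is constant concern only finitely many $n$. In each of the others, fixing $n$ leaves an affine space of dimension at most $d$, whose points are determined by at most $d$ coordinates. Hence $\beta(n)=O(n^d)$.

(Lower bound) By Lemma~\ref{lem:dim}, $X$ contains a set
$$(n_0,v_0)+\N(n_1,v_1)+\dots+\N(n_{d+1},v_{d+1})$$
whose $d+1$ periods are linearly independent. Each $\beta(n)$ is finite, so $n_1,\dots,n_{d+1}$ are positive. Let $L$ be their product. For every decomposition $k=k_1+\dots+k_{d+1}$ in $\N$, the coefficients $k_jL/n_j$ give a different point of $X$ with first coordinate $n_0+kL$. Therefore
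\begin{equation}\label{eq:prog}
\beta(n_0+kL)\geq\binom{k+d}{d}.
\end{equation}

It remains to treat the other values of $n$, since adding tokens need not preserve basis schedules. Let $0\leq j<L$, and consider a basis schedule from $M_0+nV$ to $M$. The same steps form a schedule from $M_0+(n+j)V$, with all vectors $\hat M_i$ increased by $jV$. Apply Lemma~\ref{lem:postpone} to the latter. If $y_i(u)=0$, then $z_i(u)\leq z_{i-1}(u)$. If $y_i(u)>0$, the witness $p$ of $u$ in the original schedule now has $\hat M_i(p)\leq W+L\|V\|_\infty$. By \eqref{eq:cap} and Lemma~\ref{lem:bound}, the last backlog $z$ lies in a finite set $Z$ that does not depend on $n$, $j$ or $M$.

We have thus assigned to each $M\in\Mb(M_0+nV)$ a marking $M+jV-C_uz\in\Mb(M_0+(n+j)V)$ with $z\in Z$. Each marking is assigned at most $|Z|$ times, so $\beta(n+j)\geq\beta(n)/|Z|$. With \eqref{eq:prog}, this gives $\beta(n)=\Omega(n^d)$.
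\end{IEEEproof}

The case $T_u=\emptyset$, which needs only Lemma~\ref{lem:dim} and monotonicity, gives $|R(N,M_0+nV)|=\Theta(n^r)$ for a computable integer $r\geq d$. Hence the fraction of reachable markings that are basis markings is $\Theta(n^{d-r})$. Either the BRG saves at most a constant factor or it saves a positive integer power of $n$, and one can decide which. When the implicit transitions may be chosen freely, as in \cite{Ma}, one can also compute a choice that minimizes $d$.

\begin{example}
Every pair $0\leq d\leq r$ occurs. Take the ring with places $p_0,\dots,p_r$, transitions $t_0:p_r\to p_0$ and $t_j:p_{j-1}\to p_j$ for $1\leq j\leq r$, and $n$ tokens in $p_0$. Let $T_o=\{t_0,\dots,t_d\}$. There are $\binom{n+r}{r}$ reachable markings. The basis markings are the $\binom{n+d}{d}$ distributions of the tokens over $p_0,\dots,p_d$. \hfill$\diamond$
\end{example}

\subsection{The BRG of the verifier net}\label{sub:vn}
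The verifier net of $G$ \cite{CGLS,Lan} has two disjoint copies of the places and of the unobservable transitions, with initial marking $(M_0,M_0)$. For each pair of observable transitions $t',t$ with the same label, it has a transition $(t',t)$ with that label, which fires one in each copy.

For bounded nets, the criterion of \cite{Lan} for strong detectability puts two conditions on the nodes of its BRG that are reachable from a cycle: the two halves coincide, and no unobservable transition is enabled. The second condition always fails when there are unobserved arrivals. The first remains meaningful, since it says that the estimate is generated by one known marking. We isolate it as follows.

\begin{definition}
An LPN is \emph{strongly basis detectable} if there is $K\in\N$ such that $|\B(w)|\leq1$ for all $w\in E^*$ with $|w|\geq K$. \hfill$\diamond$
\end{definition}

\begin{theorem}\label{thm:vn}
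Strong basis detectability is decidable for LPNs whose $T_u$-induced subnet is acyclic, even when the BRG is infinite.
\end{theorem}
\begin{IEEEproof}
The unobservable subnet of the verifier net is a disjoint union of two acyclic nets. Hence it is acyclic, and
$$Y_{min}((M',M),(t',t))=Y_{min}(M',t')\times Y_{min}(M,t).$$
The nodes of its BRG reached by an observation $w$ therefore form the set $\B(w)\times\B(w)$. Let $\Lambda$ be the set of lengths of the paths from $(M_0,M_0)$ to nodes $(M',M)$ with $M'\neq M$. Then $G$ is strongly basis detectable if and only if $\Lambda$ is finite. By Theorem~\ref{thm:section}, $\Lambda$ is effectively a section. It is finite exactly when it is empty or has dimension zero, which is decidable by Lemma~\ref{lem:dim}.
\end{IEEEproof}

The verifier net of a structurally bounded net is structurally bounded. In the setting of Theorem~\ref{thm:growth}, its BRG has between $\beta(n)$ and $\beta(n)^2$ nodes by the product formula above. So the graph on which \cite{Lan} works has $\Theta(n^{\tilde d})$ nodes, for a computable integer $\tilde d$ with $d\leq\tilde d\leq2d$.

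\subsection{Cyclic unobservable subnets}\label{sub:cyclic}
Definition~\ref{def:brg} makes sense for every LPN, although without acyclicity the BRG need not represent all reachable markings. The emptiness tests hidden in it then have their full power.

\begin{proposition}\label{prop:cyclic}
For LPNs with two unobservable transitions, finiteness of the BRG and membership in $\Mb(M_0)$ are undecidable, even if the only cycles of the $T_u$-induced subnet are two self-loops.
\end{proposition}
\begin{IEEEproof}
Take a deterministic two-counter machine. Use one place for each control state, a place $f$, and places $x$ and $a_x$ for each counter $x$. The initial marking is the initial configuration. The unobservable transitions are $u_x:a_x\to a_x+x+f$. An increment is an observable transition $q\to q'+x$. The instruction ``at $q$, go to $q'$ if $x=0$, otherwise decrement $x$ and go to $q''$'' uses two new places $q_1,q_2$ and the observable transitions
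\begin{align*}
t_0&:q+x\to q'', & t_1&:q\to q_1+a_x,\\
t_2&:q_1+a_x+x\to q_2, & t_3&:q_2+f\to q'.
\end{align*}
At a marking that encodes a configuration, $f$ and both places $a_x$ are empty, so $t_0$ has an explanation only if $x>0$. Suppose that $t_1$ is chosen. If $x=0$, the minimal explanation of $t_2$ is one firing of $u_x$, and $t_3$ then completes the instruction with $x=0$. If $x>0$, the minimal explanation of $t_2$ is empty. After $t_2$ the places $f$ and $a_x$ are empty, and the node has no outgoing edge.

The basis markings are thus the configurations visited by the machine, together with at most two auxiliary markings for each. It is undecidable whether the machine visits finitely many configurations, and whether it halts with empty counters \cite{Minsky}.
\end{IEEEproof}

\subsection{Computational complexity analysis}
We use two more published results. The first concerns an \emph{increasing path formula}. It asks for a run $M_0[\sigma_1\rangle M_1[\sigma_2\rangle M_2$ satisfying a positive Boolean combination of conditions $(M_2-M_1)(p)=0$ and $(M_2-M_1)(p)>0$ that implies $M_2\geq M_1$. Whether such a run exists is decidable in EXPSPACE \cite{AH}. The second is that inclusion between the subword closures of two Petri net reachability languages is decidable in Ackermannian time \cite{LS19}.

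\begin{theorem}\label{thm:complexity}
For LPNs whose $T_u$-induced subnet is acyclic:
\begin{enumerate}
\item finiteness of the BRG is EXPSPACE-complete;
\item membership in $\Mb(M_0)$ is Ackermann-complete;
\item strong basis detectability is Ackermann-complete.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) For each $u\in T_u$, add a place $c_u$ that counts the firings of $u$. Write $D=M_2-M_1$, and let $P$ and $u^\bullet$ refer to the original net. A strict tight pump exists if and only if some run satisfies $D\geq0$, $\bigvee_{p\in P}D(p)>0$ and
$$\bigwedge_{u\in T_u}\Big(D(c_u)=0\ \vee\bigvee_{p\in u^\bullet}D(p)=0\Big).$$
This is an increasing path formula, so Theorem~\ref{thm:finite} gives the upper bound. For $T_u=\emptyset$ the problem is boundedness, which is EXPSPACE-hard \cite{Lipton}.

2) Theorem~\ref{thm:section} reduces membership to reachability in exponential time, which preserves the Ackermannian upper bound. For $T_u=\emptyset$ the problem is reachability itself.

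3) The set $\Lambda$ in the proof of Theorem~\ref{thm:vn} is produced by a counter program of exponential size. Empty its output counter at the end by a transition labeled $a$, and leave all other transitions unlabeled. The resulting reachability language is $\{a^k\mid k\in\Lambda\}$. It is infinite if and only if its subword closure contains $a^*$, which gives the upper bound.

For the lower bound, reachability reduces to the question whether a given place $p$ is empty in some reachable marking of a net \cite{Hack}. Given such a net, connect all its transitions by self-loops to a new place $q_0$ with one token. Add empty places $q_1,q_2,c,a_1,a_2$, the transitions
$$t':q_0\to q_1+c,\quad t:q_1+p\to q_2,\quad t'':q_2\to q_2,$$
and the unobservable transitions $u_j:c\to p+a_j$ for $j=1,2$. All other transitions are observable and have distinct labels. Before $t$ is observed, the basis marking is unique. If $p$ is marked when $t'$ fires, the minimal explanation of $t$ is empty, and the basis marking stays unique. If $p$ is empty, the explanations $u_1$ and $u_2$ give two basis markings, which persist under all repetitions of $t''$. So the LPN is strongly basis detectable if and only if $p$ is marked in every reachable marking of the given net.
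\end{IEEEproof}

\section{Conclusion}\label{sec:con}
For labeled Petri nets with an acyclic unobservable subnet, we characterized the nets whose BRG is finite and showed that recognizing them has the same complexity as deciding boundedness. Where a method assumes boundedness only to obtain a finite BRG, Algorithm~\ref{alg:brg} can replace that assumption. We also showed that reachability in the BRG remains decidable when the graph is infinite, and that for structurally bounded nets its size along a family $M_0+nV$ grows as a computable integer power of $n$.

Two questions are left for future research. The structural condition of Corollary~\ref{cor:struct} is in coNP, since a violation is found by guessing the unchanged places and solving a linear program, but we do not know whether it can be tested in polynomial time. Our procedure for computing the exponent $d$ comes with no complexity bound, and formulas for $d$ on common subclasses of nets would help in choosing implicit transitions.

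\end{document}
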